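# POLYNOMIAL SUBSTITUTIONS FOR RANK CONSTRAINED FUNCTION MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

The minimization of a function $f(U)$ over the real $m\times n$ matrices of rank at most $r$, where $1\le r<\min(m,n)$, is considered. An explicit polynomial map $\varphi$ onto this set is constructed, of degree at most 30 and in at most $4(r+1)(m+n)$ free variables. For every $f$, a point $w$ is a local minimum of $f(\varphi(w))$ if and only if $\varphi(w)$ is a constrained local minimum of $f$. For smooth $f$, critical points of order four give stationary points of the constrained problem, except that order five is needed when $m=n=r+1$. No real analytic parametrization without false local minima achieves a lower order.

## TABLE OF CONTENTS

1. Introduction
2. Conditions for the absence of false minima
3. The substitution
4. Local minima
5. Critical points. The least possible order
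6. Examples and numerical considerations
7. References

## 1. INTRODUCTION.

The problem treated in this paper is to minimize $f(U)$ over

$$\mathcal R=\{U\in\mathbb R^{m\times n};\ \operatorname{rank}U\le r\},\qquad 1\le r<\min(m,n).$$

A substitution $U=\varphi(w)$ is sought which turns it into an unconstrained problem with the same local minima. A local minimum $w$ of $f\circ\varphi$ is called *false* if $\varphi(w)$ is not a local minimum of $f$ on $\mathcal R$.

Mårtensson [1] removes constraints by two devices. Inequalities are made into equations $g=0$ by squared slack variables. The equations are then absorbed in the objective through a multiplier function and the term $cg^Tg$, as was also proposed by Fletcher [2]. The method needs linearly independent constraint gradients. It does not reach a rank constraint, since the gradients of all the defining minors vanish at matrices of rank less than $r$.

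A squared slack variable creates no false minima, because $v\mapsto v^2$ is an open map onto the half line. The same holds for the substitution $VV^T$ for positive semidefinite matrices [3]. For $\mathcal R$ the customary substitution is $U=LR^T$. Its second-order critical points give stationary points [6], but it is not open [5], and it does create false minima [4]. So do the singular value parametrizations and the desingularization of [7], [8], as shown by Levin, Kileel and Boumal [4, Propositions 2.8–2.10]. These authors ask whether $\mathcal R$ has any smooth parametrization without false minima [4, Section 6].

It is shown here that there is a polynomial one, defined on a Euclidean space, whose degree is bounded independently of $m$, $n$ and $r$. Put

$$\kappa=5\ \text{ if } m=n=r+1,\qquad \kappa=4\ \text{ otherwise.}$$

The map $\varphi:\mathbb R^N\to\mathcal R$ has integer coefficients, degree at most 30, and $N\le4(r+1)(m+n)$. The results are as follows.

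i) $\varphi$ is onto and creates no false minima, whatever the objective.

ii) For smooth $f$, every critical point of order $\kappa$ of $f\circ\varphi$ gives a stationary point of $f$ on $\mathcal R$. Where the rank is $r$, order one suffices.

iii) No real analytic parametrization of $\mathcal R$ by a manifold satisfies i) and also satisfies ii) with $\kappa-1$ in place of $\kappa$.

The construction uses the two devices of [1] in a different way. A system of quadratic equations and inequalities forces the two factors of $U$ to lose rank together. Squared slacks turn the system into $g(z)=0$. The quantity $g^Tg$ is then placed *inside the factors*, so that both have full rank wherever $g(z)\ne0$. False minima are easily excluded at points of full rank. The equations therefore never have to be enforced, their gradients need not be independent, and there is no penalty parameter to choose.

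Known results are collected as lemmas in section 2, and $\varphi$ is defined in section 3. Property i) is proved in section 4, and ii) and iii) in section 5. Examples and limitations are discussed in section 6.The idea of making the factors degenerate together also lies behind the balancing term $\|L^TL-R^TR\|^2$ of [9]. That term changes the objective, and so does not give a substitution. The argument with diagonals in theorem 1 is taken from Roth's construction of array codes [10].

## 2. CONDITIONS FOR THE ABSENCE OF FALSE MINIMA.

A map into $\mathcal R$ is *open at* $w$ if it takes neighbourhoods of $w$ to neighbourhoods, relative to $\mathcal R$, of its value at $w$.

**Lemma 1** (Openness criterion, [4, Theorem 2.3])

Let $\varphi$ be a smooth map from a manifold onto $\mathcal R$.

i) If $\varphi$ is open at $w$, then for every $f$, $w$ is a local minimum of $f\circ\varphi$ if and only if $\varphi(w)$ is a local minimum of $f$ on $\mathcal R$.

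ii) If $\varphi$ is not open at $w$, then $w$ is a false minimum for some smooth $f$.

A matrix $U\in\mathcal R$ is *stationary* if the derivative of $f$ is nonnegative on the tangent cone of $\mathcal R$ at $U$. A point $w$ is *critical of order* $j$ for a function $\Phi$ if

$$\Phi(\gamma(t))\ge\Phi(w)-o(t^j),\qquad t\downarrow0,$$

along every smooth curve with $\gamma(0)=w$.

**Lemma 2** (Matrices of fixed rank, see [4])

The matrices of rank $k$ form a manifold $\mathcal M_k$, and $(L,R)\mapsto LR^T$ is a submersion onto $\mathcal M_k$ from the pairs with $k$ independent columns each. The set $\mathcal M_r$ is open and dense in $\mathcal R$. A matrix of rank $r$ is stationary if and only if it is a critical point of $f$ on $\mathcal M_r$. A matrix $U$ of lower rank is stationary if and only if $\nabla f(U)=0$.

The next lemma is needed only for the lower bound.

**Lemma 3** (Analytic sets, see [11], [12])

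i) The ring of real analytic germs at a point has unique factorization.

ii) If $G$ is a nonempty semianalytic set, then $\dim(\overline G\setminus G)<\dim G$.

iii) An analytic set is a locally finite union of submanifolds. Hence removing one of codimension at least two from a connected manifold leaves it connected, and removing one of codimension at least three from a ball leaves it simply connected.

## 3. THE SUBSTITUTION.

By transposition it may be assumed that $m\ge n$. Unit vectors are written $e_j$, and $M_{[k]}$ denotes the first $k$ columns of $M$. The substitution has the form

$$\varphi(x,y,z)=A(x)\,L(z)\,R(z)^T\,B(y)^T. \tag{1}$$

The outer factors are invertible and move $U$ among the matrices of the same rank. The inner factors change the rank.

To define the outer factors, consider the following variant of the familiar polynomial $a^2+(1-ab)^2$:

$$\omega(a,b,c)=a^2+(1-a-ab)^2+(b-ac)^2 .$$

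It is positive, and it takes every positive value since both brackets can be made zero when $a\neq0$. It has no critical point. Indeed, if $a\ne0$, then $\omega_c=\omega_b=0$ makes both brackets vanish, so that $\omega_a=2a$. If $a=0$, then $\omega_b=0$ gives $b=0$ and $\omega_a=-2$.

Let $A(x)=A_1A_2$, where $A_1$ is lower and $A_2$ is upper triangular, both $m\times m$. Each diagonal entry of $A_1$ is $\omega$ evaluated at three variables of its own. The diagonal entries of $A_2$ are one. Along each subdiagonal of $A_1$ and each superdiagonal of $A_2$, the entries are the values of a polynomial of degree less than $r$ in the row index, whose $r$ coefficients are new variables.

Thus $A$ has degree at most five in $2r(m-1)+3m$ variables. The $n\times n$ matrix $B(y)$ is defined in the same way.

**Theorem 1**

i) $A(x)$ is invertible, and its positive multiples are also values of $A$.

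ii) If $W$ has $k\le r$ linearly independent columns, then $x\mapsto A(x)W$ is everywhere a submersion into $\mathbb R^{m\times k}$.

The same holds for $B$.

Proof: Part i) is immediate. Suppose that $Z$ is orthogonal to the range of the differential. Then

$$M_1=ZW^TA_2^T,\qquad M_2=A_1^TZW^T$$

are orthogonal to all variations of $A_1$ and $A_2$ respectively. Both have rank at most $r$.

If $M_1$ has a nonzero subdiagonal, take the lowest one. The rows and columns through its nonzero entries form a nonsingular triangular submatrix, so there are at most $r$ such entries. A polynomial of degree less than $r$ interpolates them, which contradicts the orthogonality. The diagonal of $M_1$ also vanishes, since $\nabla\omega\ne0$.

Thus $M_1$ is strictly upper triangular, and similarly $M_2$ is lower triangular. Both sides of $A_1^TM_1=M_2A_2^T$ must then vanish. Hence $ZW^T=0$ and $Z=0$. ∎

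The implicit function theorem gives the form in which this will be used.

$(*)$ If $W_0$ has at most $r$ columns and they are independent, then $A(x')W=V$ has a solution $x'$ which is analytic in $(W,V)$ near $(W_0,A(x)W_0)$ and equals $x$ there.

Next the inner factors are defined. The vector $z$ consists of

- the entries of an $r\times r$ matrix $Q$, of a lower triangular $r\times r$ matrix $\Lambda$, and of an $(m-r)\times r$ matrix $X$ whose last column is fixed at zero;
- the entries of an upper triangular $r\times r$ matrix $T$ and of a lower triangular $n\times r$ matrix $Y$, except that each diagonal entry of $T$ and $Y$ is the square of a variable;
- scalars $\xi$, $\eta$, and $\zeta_i$ for $1\le i\le m$, $i\ne r,r+1$;
- scalars $\rho_1,\dots,\rho_r$ and the slack variables introduced below.

The variables in the first three groups, and certain quadratic forms called *pivots*, are assigned *levels*.

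| Variables | Pivots | Level |
|---|---|---|
| those in column $j$ of $Q,\Lambda,T,X$ | $(Q^T\Lambda)_{jj},\ \Lambda_{jj}^2,\ T_{jj}$ | $\min(j,r-1)$ |
| those in column $j$ of $Y$ | $Y_{jj}$ | $j$ |
| $\xi,\eta,\zeta_i$ | $\xi^2+\eta^2$ | $r$ |

Let $\ell_j$ be the sum of the squares of the variables of level $j$. Consider the conditions

$$Q^T\Lambda\ \text{ is upper triangular}, \tag{2}$$

$$\ell_j\le\rho_j,\qquad \rho_{j+1}^2\le\rho_j\ \ (j<r),\qquad \rho_j^2\le p\ \text{ for each pivot } p \text{ of level } j. \tag{3}$$

Adding a squared slack variable to each inequality gives a system of quadratic equations $g(z)=0$. For *all* $z$, define

$$\delta=g^T(z)g(z),$$

$$S=\begin{bmatrix}(QQ^T+\delta I)(\Lambda\Lambda^T+\delta I)(T+\delta I)&0\\ X&I_{m-r}\end{bmatrix}. \tag{4}$$

When $r=1$, the matrices $Q,\Lambda,T,X$ and their pivots are omitted, and $S=I$. Complete the vector $\zeta\in\mathbb R^m$ by

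$$\zeta_r=\xi^2+\delta-\eta^2,\qquad \zeta_{r+1}=(\xi^2+\delta)\eta, \tag{5}$$

and put

$$L=S\,[e_1,\dots,e_{r-1},\zeta],\qquad R=Y+\delta\,[e_1,\dots,e_r]. \tag{6}$$

Since $\delta$ has degree four, the degree of (1) is at most $5+16+4+5=30$. There are at most $6r$ slack variables, and a count gives

$$N\le3(r+1)(m+n)+\tfrac12r(r+11)\le4(r+1)(m+n).$$

**Theorem 2**

For every $z$ there is an integer $k$, $0\le k\le r$, called the index of $z$, such that

i) $L=[L_{[k]},0]$ and $R=[R_{[k]},0]$, where $L_{[k]}$ and $R_{[k]}$ have rank $k$;

ii) if $k<r$, then $g(z)=0$, the $\rho_j$ are positive exactly for $j\le k$, all variables of level greater than $k$ vanish, and the first $r$ rows of $L_{[k]}$ and of $R_{[k]}$ have rank $k$.

Proof: If $\delta>0$, then $S$ is invertible, $(\zeta_r,\zeta_{r+1})\ne0$, and $R$ is triangular with positive diagonal. Thus $k=r$.

Let $\delta=0$. By (3) there is a $k$ with $\rho_j>0$ for $j\le k$ and $\rho_j=0$ for $j>k$. The pivots of level at most $k$ are positive, and the variables of higher level vanish. This proves the statements about $R$.

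If $k\ge r-1$, then $S$ is invertible. For $k=r$ the pivot $\xi^2+\eta^2$ is positive, so $(\zeta_r,\zeta_{r+1})\ne0$. For $k=r-1$ we have $\zeta=0$. The statements about $L$ follow in both cases.

If $k<r-1$, then $\zeta=0$ and the columns of $T$ and $X$ after the $k$-th vanish. The upper left block of $S$ is

$$Q\,(Q^T\Lambda)\,\Lambda^T\,T.$$

The last three factors are upper triangular with invertible leading $k\times k$ blocks. Also $Q_{[k]}$ has rank $k$, since $Q_{[k]}^T\Lambda_{[k]}$ is invertible. The statements about $L$ follow again. ∎

In particular, the rank of $\varphi(x,y,z)$ is the index of $z$.

## 4. LOCAL MINIMA.

The main step is to show that the missing columns can be restored by a small change of $z$, in a dense set of directions and with arbitrary relative sizes. The sizes are described by

$$\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r),\qquad 1=\sigma_1=\dots=\sigma_k\ge\sigma_{k+1}\ge\dots\ge\sigma_r>0, \tag{7}$$

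where the first $k$ entries are absent if $k=0$.

**Theorem 3**

Let $z$ have index $k<r$. Among the $m\times r$ matrices $W$ with $W_{[k]}=L(z)_{[k]}$ there is a dense set with the following property.

Let $\hat Y$ be lower triangular $n\times r$, with positive diagonal and $\hat Y_{[k]}=R(z)_{[k]}$. Then every neighbourhood of $z$ contains, for each $\Sigma$ as in (7) with $\sigma_{k+1}$ sufficiently small, a point $z'$ such that

$$L(z')R(z')^T=W\Sigma\hat Y^T.$$

Proof: The directions of the new columns are chosen first, independently of $\Sigma$. They are then scaled, and finally (3) is verified.

*Directions.* Suppose first that $k<r-1$. Let $\bar w_j$ consist of the first $r$ entries of column $j$ of $W$. Matrices $\hat Q=[q_1,\dots,q_r]$ and $\hat\Lambda=[\lambda_1,\dots,\lambda_r]$ are built column by column, starting from the first $k$ columns of $Q$ and $\Lambda$. Two properties are maintained: $\hat\Lambda$ is lower triangular with nonzero diagonal, and $C=\hat Q^T\hat\Lambda$ is upper triangular with positive diagonal.

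At step $j>k$, let $\mathcal Q$ and $\mathcal L$ be the spans of the earlier $q_l$ and $\lambda_l$. Since the leading block of $C$ is invertible, $\mathbb R^r=\mathcal Q\oplus\mathcal L^\perp$. Since the leading block of $\hat\Lambda$ is invertible, the orthogonal projection $\Pi$ onto $\operatorname{span}(e_j,\dots,e_r)$ maps $\mathcal L^\perp$ bijectively onto that span.

For $j<r$, let $q_j$ be the component of $\bar w_j$ in $\mathcal L^\perp$ along $\mathcal Q$. The range of $\Pi$ has dimension at least two. After an arbitrarily small change of $\bar w_j$, the vectors $\Pi q_j$ and $e_j$ are therefore independent. Put

$$\lambda_j=e_j+\frac{\Pi q_j}{|\Pi q_j|}.$$

Then $e_j^T\lambda_j>0$ and $q_j^T\lambda_j>0$. For $j=r$, take $\lambda_r=e_r$ and $q_r\in\mathcal L^\perp$ with $\Pi q_r=e_r$. By construction

$$[\bar w_1,\dots,\bar w_{r-1},q_r]=\hat Q\Gamma,$$

where $\Gamma$ is upper triangular and $\Gamma_{jj}=1$ for $j>k$. Its leading $k\times k$ block is the product of those of $Q^T\Lambda$, $\Lambda^T$ and $T$.

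Let $\hat X$ be the last $m-r$ rows of $W$ with the last column replaced by zero, and put

$$\hat S=\begin{bmatrix}\hat Q\Gamma&0\\ \hat X&I\end{bmatrix}.$$

If $k=r-1$, put $\hat S=S(z)$ instead. In both cases $\hat S$ is invertible, has the same first $r-1$ columns as $W$, and does not depend on the last column of $W$. After a small change of that column, $\hat\zeta=\hat S^{-1}We_r$ has $\hat\zeta_r\ne0$. This defines the dense set.

*Scales.* Put $d_j=\sigma_j^{1/9}$ for $j<r$, and $d=d_r=d_{r-1}$, with $d=1$ if $r=1$. Let $D=\operatorname{diag}(d_j)$, and define $\tau>0$ by $d^6\tau^5=\sigma_r$. If $k=r-1$, then $\tau^5=\sigma_r$. Otherwise $\tau^5\le d^3$. In both cases $\tau\to0$ with $\sigma_{k+1}$.

If $k=r-1$, leave $Q,\Lambda,T,X$ unchanged. Otherwise replace them by

$$Q'=\hat QD,\qquad\Lambda'=\hat\Lambda D,\qquad X'=\hat XD^6,$$

$$T'=\hat\Lambda^{-T}\,(D^{-2}C^{-1}D^2)\,(D^{-4}\Gamma D^4)\,D^2 .$$

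The first $k$ columns of all four matrices are unchanged, and (2) holds. The first three factors of $T'$ are upper triangular, and they are bounded uniformly in $\Sigma$ because the $d_j$ are nonincreasing. Thus column $j$ of $T'$ is $O(d_j^2)$, and for $j>k$ its diagonal entry is a fixed positive multiple of $d_j^2$. Moreover

$$Q'Q'^T\Lambda'\Lambda'^TT'=\hat QD^2CD^2\hat\Lambda^TT'=\hat Q\Gamma D^6 .$$

In both cases, (4) with $\delta=0$ now gives $S'=\hat S\operatorname{diag}(D^6,I)$. Put

$$\zeta'=d^6\tau^3\operatorname{diag}(D^{-6},I)\,\hat\zeta,\qquad Y'=\hat Y\operatorname{diag}(d_1^3,\dots,d_{r-1}^3,\tau^2).$$

Then $\zeta'=O(\tau^3)$ and $\zeta'_r=\tau^3\hat\zeta_r$. With $\delta=0$, the equations (5) read

$$\xi^2-\eta^2=\zeta_r',\qquad \xi^2\eta=\zeta'_{r+1}.$$

They are solvable. If $\zeta'_{r+1}=0$, take $\xi=0$ or $\eta=0$. Otherwise $\zeta'_{r+1}/\eta-\eta^2$ takes every real value on the half line where $\zeta'_{r+1}/\eta>0$.

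Since $\min(|\xi|,|\eta|)^3\le|\zeta'_{r+1}|$ and $|\xi^2-\eta^2|=O(\tau^3)$, the solution satisfies

$$\xi,\eta=O(\tau),\qquad \xi^2+\eta^2\ge|\hat\zeta_r|\tau^3 .$$

*Verification.* Write $\epsilon_j=d_j$ for $k<j<r$, and $\epsilon_r=\tau$. The estimates above give constants $c_1,c_2>0$, independent of $\Sigma$, such that for $j>k$

$$\ell_j\le c_1\epsilon_j^2,\qquad p\ge c_2\epsilon_j^3\ \text{ for each pivot } p \text{ of level } j.$$

Also $\epsilon_{j+1}\le\epsilon_j^{3/5}$ for $k<j<r$. Put $\rho_j=c_1\epsilon_j^2$ for $j>k$. For $j\le k$, keep $\rho_j$ and the variables of level $j$.

When $\sigma_{k+1}$ is small, the inequalities (3) then hold for $j>k$. Those for $j\le k$ are unchanged, apart from $\rho_{k+1}^2\le\rho_k$, which holds because $\rho_k>0$ is fixed. Choose the slack variables accordingly, keeping the signs of the nonzero ones.

The resulting point $z'$ tends to $z$ as $\sigma_{k+1}\to0$, and it has $\delta=0$, as was assumed. By (6),

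$$L(z')=W\operatorname{diag}(d_1^6,\dots,d_{r-1}^6,d^6\tau^3),\qquad R(z')=Y'.$$

The product $L(z')R(z')^T$ is $W\Sigma\hat Y^T$. ∎

**Theorem 4**

The map $\varphi$ is open and onto $\mathcal R$. For every $f$, a point $w$ is a local (global) minimum of $f\circ\varphi$ if and only if $\varphi(w)$ is a local (global) minimum of $f$ on $\mathcal R$. At points of rank $r$, $\varphi$ is a submersion onto $\mathcal M_r$.

Proof: Let $w=(x,y,z)$ and $U=\varphi(w)$, and let $k$ be the index of $z$. If $k=r$, theorem 1 and lemma 2 show that $\varphi$ is a submersion at $w$, and hence open there.

Let $k<r$, and let $\mathcal N$ be a product of closed balls about $x$, $y$ and $z$. Suppose that $\varphi(\mathcal N)$ is not a neighbourhood of $U$. This set is compact and $\mathcal M_r$ is dense, so there are matrices $U_i\notin\varphi(\mathcal N)$ of rank $r$ with $U_i\to U$.

Split the singular value decomposition of $U_i$ after $k$ terms. The first part tends to $U$ in $\mathcal M_k$. By lemma 2 it has factors tending to $A(x)L_{[k]}$ and $B(y)R_{[k]}$. Appending the remaining singular vectors gives

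$$U_i=V_i\Sigma_iV_i'^T,$$

with $\Sigma_i$ as in (7) and $\sigma_{k+1}\to0$. The appended columns are orthonormal and orthogonal to the first $k$. Along a subsequence, $V_i$ and $V_i'$ therefore converge to matrices $V$ and $V'$ of rank $r$.

The first $k$ columns of $B(y)^{-1}V'$ are $R_{[k]}$. Change the other columns slightly, to obtain a matrix $W'$ whose $r$ leading principal minors are nonzero. If the change is small enough, $(*)$ gives points $y_i$ in the ball about $y$ with $B(y_i)W'=V_i'$ for large $i$.

Gaussian elimination gives $W'=\hat Y\Theta$. Here $\hat Y$ is as in theorem 3, and $\Theta$ is upper triangular with diagonal entries $\pm1$ and leading block $I_k$. Then

$$U_i=\tilde V_i\,\Sigma_i\hat Y^TB(y_i)^T,\qquad \tilde V_i=V_i\,(\Sigma_i\Theta^T\Sigma_i^{-1}).$$

The matrix in brackets is lower triangular with diagonal entries $\pm1$. By (7) it is bounded, and its first $k$ columns tend to those of $I$. Along a further subsequence, $\tilde V_i$ thus converges to a matrix $\tilde V$ of rank $r$ with $\tilde V_{[k]}=A(x)L_{[k]}$.

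Choose $W$ close to $A(x)^{-1}\tilde V$ in the dense set of theorem 3. For large $i$, $(*)$ gives $x_i$ in the ball about $x$ with $A(x_i)W=\tilde V_i$. Theorem 3 gives $z_i$ in the ball about $z$ with $L(z_i)R(z_i)^T=W\Sigma_i\hat Y^T$. Hence $U_i=\varphi(x_i,y_i,z_i)\in\varphi(\mathcal N)$, a contradiction.

Thus $\varphi$ is open. Since $\varphi(x,y,0)=0$, its image contains a neighbourhood of zero in $\mathcal R$. By theorem 1 i) the image is a cone, and so it equals $\mathcal R$. The statements about minima follow from surjectivity and lemma 1. ∎

## 5. CRITICAL POINTS. THE LEAST POSSIBLE ORDER.

Theorem 4 shows that $f\circ\varphi$ can be decreased whenever $f$ can. The next theorem bounds the order of the derivatives needed to detect the decrease at a point which is not stationary.

**Theorem 5**

Let $f$ be smooth. If $w$ is critical of order $\kappa$ for $f\circ\varphi$, then $\varphi(w)$ is stationary on $\mathcal R$. If $\varphi(w)$ has rank $r$, order one suffices.

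Proof: The last statement follows from theorem 4. Let $U=\varphi(w)$ have rank $k<r$, and suppose that $\nabla f(U)\ne0$.

Two variables of level $k+1$, both zero at $z$, are moved. The first is $Y_{n,k+1}$, which is put equal to $\pm s$. The second is put equal to $s$, and is chosen as follows.

| Case | Variable | $a$ | $j$ |
|---|---|---|---|
| $k<r-1$ | $X_{m-r,k+1}$ | $e_m$ | 2 |
| $k=r-1,\ m\ge r+2$ | $\zeta_m$ | $e_m$ | 2 |
| $k=r-1,\ m=r+1$ | $\xi$ | $Se_r$ | 3 |

These variables enter $g$ only through their squares, so $\delta=O(s^4)$. Column $k+1$ of $L$ becomes $s^{j-1}a(s)$, and column $k+1$ of $R$ becomes $\pm s\,b(s)$. Here $a(s)$ and $b(s)$ are polynomials with $a(0)=a$ and $b(0)=b=e_n$. All later columns are $O(s^4)$.

By theorem 2, and by the invertibility of $S$ in the third case, $[L_{[k]},a]$ and $[R_{[k]},b]$ have rank $k+1$.

Choose vectors $\alpha,\beta$ with $\alpha^T\nabla f(U)\beta\ne0$. By $(*)$ there is an analytic function $x(s,t)$, with $x(0,0)=x$, such that

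$$A(x(s,t))\,[L_{[k]}(s),\,a(s)]=[A(x)L_{[k]}(0),\ A(x)a+t\alpha].$$

Define $y(s,t)$ similarly, using $b$ and $\beta$. At these points

$$\varphi=U\pm s^j\,(A(x)a+t\alpha)(B(y)b+t\beta)^T+O(s^8),$$

$$f\circ\varphi=f(U)\pm s^jP(t)+O(s^{2j}).$$

Here $P$ is a quadratic polynomial with leading coefficient $\alpha^T\nabla f(U)\beta$. For small $t>0$ it has constant sign and $|P(t)|\ge ct^2$, with $c>0$.

Choose the sign which gives a decrease, and put $s=\varepsilon t$. With a constant $c'$ independent of $\varepsilon$,

$$f\circ\varphi\le f(U)-c\,\varepsilon^jt^{j+2}+c'\varepsilon^{2j}t^{2j}.$$

For small $\varepsilon>0$ this shows that $w$ is not critical of order $j+2$. Since $m\ge n$, the case $j=3$ occurs only when $m=n=r+1$. ∎

For the substitution $LR^T$, order two is enough. It is now shown that the increase to $\kappa$ is forced by the absence of false minima.

**Theorem 6**

Let $\psi$ be an open real analytic map from a real analytic manifold onto $\mathcal R$, and let $\psi(w^*)$ have rank $r-1$. Then there is a polynomial $f$ such that $\psi(w^*)$ is not stationary, while in local coordinates

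$$f(\psi(w))=O(|w-w^*|^\kappa).$$

In particular, $w^*$ is critical of order $\kappa-1$.

Proof: Take coordinates in a ball $\Omega\subset\mathbb R^\nu$ with $w^*=0$. After permuting rows and columns, the leading block $U_{11}$ of order $r-1$ is invertible near $\psi(0)$. Replacing $U_{22}$ by the Schur complement

$$E(U)=U_{22}-U_{21}U_{11}^{-1}U_{12}$$

is an analytic change of coordinates, in which $\mathcal R$ is given by $\operatorname{rank}E\le1$. (For $r=1$, $E(U)=U$.) Hence $E\circ\psi$ vanishes at zero, and is open as a map into the $m'\times n'$ matrices of rank at most one. Here $m'=m-r+1$ and $n'=n-r+1$ are at least two.

Divide a nonzero column of the germ $E\circ\psi$ by the greatest common divisor of its entries. By lemma 3 i), every column is an analytic multiple of the result. After shrinking $\Omega$,

$$E(\psi(w))=a(w)\,b(w)^T$$

with $a$ and $b$ analytic.

Let $Z$ be the zero set of this product. If $a\ne0$ at a point of $Z$, all nearby nonzero values of the product would have nearly the same column space, which contradicts openness. The same applies to $b$. Thus

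$$Z=\{a=0\}=\{b=0\}.$$

Consider the graph $G$ of

$$w\mapsto([a(w)],[b(w)])\in\mathbb P^{m'-1}\times\mathbb P^{n'-1},\qquad w\in\Omega\setminus Z.$$

It is semianalytic of dimension $\nu$. By openness, $\overline G\setminus G$ contains $Z\times\mathbb P^{m'-1}\times\mathbb P^{n'-1}$. Lemma 3 ii) gives

$$\operatorname{codim}Z\ge m'+n'-1>\max(m',n').$$

So neither $a$ nor $b$ is a submersion at zero. There are then nonzero vectors $\alpha,\beta$ with $\alpha^Ta=O(|w|^2)$ and $\beta^Tb=O(|w|^2)$. The polynomial

$$f(U)=\det(U_{11})\,\alpha^TE(U)\beta$$

has nonzero gradient at $\psi(0)$, and $f\circ\psi=O(|w|^4)$. By lemma 2 this proves the theorem when $\kappa=4$.

Now let $m'=n'=2$. Then $Z$ has codimension at least three. The following assertion will be proved.

*If no $\alpha\ne0$ satisfies $\alpha^Ta=O(|w|^3)$, then near zero the values of $a$ omit an open ray from the origin.*

Suppose first that the differential of $a$ at zero is nonzero. For a suitable $\gamma$, the set $\{\gamma^Ta=0\}$ is near zero a connected hypersurface, in which $Z$ has codimension at least two. The complement of $Z$ in it is connected, and is mapped by $a$ into $\gamma^\perp\setminus\{0\}$. One of the two rays of $\gamma^\perp$ is therefore omitted.

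Suppose next that $a=a_2+O(|w|^3)$, where the two components of $a_2$ are linearly independent quadratic forms. By lemma 3 iii), $a$ has a continuous real argument $\theta$ on $\Omega\setminus Z$. Take $v$ with $a_2(v)\ne0$. Let $\theta_\pm$ be the limits of $\theta(sv)$ as $s\to0^\pm$, and let $\theta_v$ be their mean. Both limits are arguments of $a_2(v)$, so $\theta_v\equiv\arg a_2(v)\pmod\pi$.

Fix $|\chi|<\pi/2$, and let $\gamma$ be the unit vector with argument $\theta_++\chi$. Then $\gamma^Ta_2(v)>0$. For a small $\varepsilon>0$, and all $w$ sufficiently near zero, the function

$$s\mapsto\gamma^Ta(w+sv)=|a|\cos(\theta-\theta_+-\chi),\qquad |s|\le\varepsilon,$$

is convex, and $|\theta-\chi-\theta_\pm|<\pi/2$ at $s=\pm\varepsilon$. For a dense set of $w$ the segment avoids $Z$.

On such a segment the cosine is nonpositive on at most one interval. Before this interval $\theta-\chi$ stays within $\pi/2$ of $\theta_-$, and after it within $\pi/2$ of $\theta_+$. On the interval, $\theta-\chi$ lies in a closed arc of length $\pi$ adjacent to both these ranges. Hence either $\theta_+=\theta_-$, or they differ by $2\pi$ and the arc lies between them. In both cases

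$$|\theta(w)-\chi-\theta_v|\le3\pi/2.$$

By continuity this holds for all $w\notin Z$ near zero. Letting $\chi\to\pm\pi/2$ shows that every limit value of $\theta$ at zero lies in $[\theta_v-\pi,\theta_v+\pi]$.

Choose $v$ and $v'$ with $a_2(v)$ and $a_2(v')$ independent. Then $\theta_v\ne\theta_{v'}$, so near zero $\theta$ is confined to an interval shorter than $2\pi$. This proves the assertion, which applies equally to $b$.

If $a$ omitted the ray through $u$ and $b$ the ray through $u'$, then $ab^T$ would omit $-t\,uu'^T$ for every $t>0$. This contradicts openness. Hence $\alpha$ and $\beta$ can be chosen so that one of $\alpha^Ta$ and $\beta^Tb$ is $O(|w|^3)$. Then $f\circ\psi=O(|w|^5)$. ∎

Lemma 1 and theorems 4 to 6 together show that $\kappa$ is the least order attainable by a real analytic parametrization of $\mathcal R$ without false minima.

## 6. EXAMPLES AND NUMERICAL CONSIDERATIONS.

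Take $m=n=2$, $r=1$ and

$$f(U)=U_{11}^2+U_{12}^2-U_{21}^2-U_{22}^2 .$$

The customary substitution gives $(L_1^2-L_2^2)|R|^2$. It has a local minimum at $L=e_1$, $R=0$, although $U=0$ is not a local minimum of $f$ on $\mathcal R$. The nonzero factor $L$ holds the column direction fixed after the matrix has vanished.

For this case the inner factors (6) are

$$L=\begin{bmatrix}\xi^2+\delta-\eta^2\\(\xi^2+\delta)\eta\end{bmatrix},\qquad R=\begin{bmatrix}s_1^2+\delta\\ s_2\end{bmatrix},$$

where $Y=(s_1^2,s_2)^T$ and

$$\delta=(\xi^2+\eta^2+s_1^2+s_2^2-\rho+v_1^2)^2+(\rho^2-\xi^2-\eta^2+v_2^2)^2+(\rho^2-s_1^2+v_3^2)^2 .$$

Either factor vanishes only when all eight variables do. No direction is retained at $U=0$, and by theorem 4 the false minimum has disappeared.

Further constraints on $U$ can be kept. For any set $\mathcal C$ of matrices and any open set $\mathcal O$,

$$\varphi(\mathcal O\cap\varphi^{-1}(\mathcal C))=\varphi(\mathcal O)\cap\mathcal C.$$

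Thus the local minima on $\varphi^{-1}(\mathcal C)$ correspond exactly to those on $\mathcal R\cap\mathcal C$.

Suppose that $\mathcal C$ is given by smooth equations and inequalities, whose active gradients at a matrix $U$ of rank $k$ are independent on the tangent space of $\mathcal M_k$. By theorem 1 that space lies in the range of the differential of $\varphi$. The transformed constraints then satisfy the constraint qualification of [1] at every preimage of $U$, and the multiplier function of [1] is defined there.

The matrix $U$ need not be formed. Each of $A_1$ and $A_2$ is a diagonal matrix plus $r$ products of a diagonal and a Toeplitz matrix. With fast Toeplitz multiplication, the factors $AL$ and $BR$ are obtained in $O(r^2(m+n)\log(m+n))$ arithmetic operations.

The results concern the location of minima and critical points, and no bound on the cost of finding them is claimed. No numerical experiments have been made. Like $LR^T$, the map $\varphi$ has unbounded fibres. The order $\kappa$ is optimal among analytic maps, and $N$ is within a constant factor of $\dim\mathcal R=r(m+n-r)$. That factor and the degree 30 have not been optimized.
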